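# Coincidence of approximate and limiting subdifferentials in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limiting and approximate subdifferentials of all locally Lipschitz functions on a Banach space $X$ coincide if and only if $X$ is Asplund and its dual unit ball is weak-star angelic. On every other Banach space, there is a Lipschitz function for which they differ at every point. We also determine all the limiting subdifferentials of Lipschitz functions on a non-Asplund space with angelic dual ball, such as $L^1[0,1]$ or $C[0,1]$. They are exactly the bounded multivalued mappings with norm $\times$ weak-star closed graph. For continuous functions on these spaces, they are exactly the mappings whose graph is a countable union of closed sets.

**Key Words.** Limiting subdifferential, Approximate subdifferential, Asplund space, Angelic dual ball, Prescribed subdifferential.

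**AMS subject classification.** 49J52, 46B20, 46B26.

## 1 Introduction

Necessary optimality conditions in infinite dimensions are often written with one of two nonconvex subdifferentials. The limiting subdifferential $\partial_L$ of Kruger and Mordukhovich [13, 18] is built from weak-star limits of *sequences*. The approximate subdifferential $\partial_A$ of Ioffe [10, 11] is built from weak-star limits of *nets*. The purpose of this paper is to determine the Banach spaces in which

$$\partial_L f(x)=\partial_A f(x) \tag{1}$$

for all locally Lipschitz functions, and to describe how this equality fails in the other spaces.

By results of Borwein and Fitzpatrick [2] and of Mordukhovich and Shao [19], relation (1) holds in weakly compactly generated (WCG) Asplund spaces. An example in [2] shows that it may fail at one point of an Asplund space (see also [18, Chapter 3]). Every non-Asplund space carries a Lipschitz function with empty limiting subdifferential [9, 14]. For the space $L^1$, Jourani and Thibault [12], using a formula of Chieu [6], proved that a Lipschitz integral functional satisfies (1) on a dense set exactly when its integrand is convex. Their work was prompted by the general question of how the two subdifferentials behave outside Asplund spaces.

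We show that (1) holds for all locally Lipschitz functions if and only if $X$ is Asplund and its dual ball is *angelic*. The latter means that weak-star closures of bounded sets are reached by sequences. This class is strictly larger than that of WCG Asplund spaces. The sufficiency is a short variation on the argument of [2, 19], and the work lies in the converse. We obtain it in a strong form: either (1) holds for all Lipschitz functions at all points, or it fails for one Lipschitz function at all points.

Outside Asplund spaces we prove more. Suppose that $X$ is not Asplund and has an angelic dual ball, as is the case for every separable space with nonseparable dual. Then *every* bounded multivalued mapping from $X$ into $X^*$ with closed graph is the limiting subdifferential of a Lipschitz function. Meanwhile, the approximate subdifferential of this function can be made to contain any given ball at every point. In these spaces, boundedness and closedness of the graph are therefore the only constraints on the limiting subdifferential of a Lipschitz function.

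Functions with prescribed subdifferentials have been constructed by Borwein, Moors and Wang [4] through Baire category, and by Daniilidis, Deville and Tapia-García [7] in finite dimension. Our construction borrows two ideas. Moving a derivative through a connected open set by nested bumps comes from the study of ranges of derivatives (see [1]). Destroying Fréchet subgradients with a rough convex function comes from [9, 14].

Section 2 contains the definitions and the known results that we need. Section 3 treats spaces with angelic dual ball. In Section 4, we construct functions with prescribed local behaviour. This construction gives, in Section 5, the characterization of the spaces where (1) holds. The last section applies it to limiting subdifferentials outside Asplund spaces.

## 2 Background

Throughout, $X\neq\{0\}$ is a real Banach space, $B(x,r)$ is an open ball, and $B_{X^*}$ is the closed unit ball of $X^*$. For $A\subset X^*$, we denote by $\mathrm{cl}^*A$ its weak-star closure and by $\mathrm{scl}^*A$ the set of weak-star limits of sequences in $A$. The ball $B_{X^*}$ is *angelic* if

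$$\mathrm{cl}^*A=\mathrm{scl}^*A\quad\text{for every bounded set } A\subset X^*.$$

This holds when $X$ is separable and, more generally, when $X$ is WCG.

The product $X\times X^*$ carries the norm $\times$ weak-star topology. The least cardinality of a dense subset of $X$ is denoted by $\operatorname{dens}X$. On bounded subsets of $X^*$, the weak-star topology has a base of cardinality at most $\operatorname{dens}X$. Hence every subset of $X\times X^*$ has a dense subset of cardinality at most $\operatorname{dens}X$.

Let $f:X\to\mathbf R\cup\{+\infty\}$ be finite at $x$, let $Y$ be a closed subspace of $X$, and let $\varepsilon>0$. Put

$$\partial^Y_\varepsilon f(x)=\Big\{x^*\in X^*:\ \liminf_{h\to0,\ h\in Y}\frac{f(x+h)-f(x)-\langle x^*,h\rangle}{\|h\|}\ge-\varepsilon\Big\}.$$

For $Y=X$, this is the Fréchet $\varepsilon$-subdifferential $\partial^F_\varepsilon f(x)$. For $Y$ in the family $\mathcal F(X)$ of finite dimensional subspaces, it is the Dini $\varepsilon$-subdifferential of the function equal to $f$ on $x+Y$ and to $+\infty$ elsewhere. The limiting and approximate subdifferentials are

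$$\partial_Lf(x)={}^{\rm seq}\mathop{\rm Lim\,sup}_{y\xrightarrow{f}x,\ \varepsilon\downarrow0}\partial^F_\varepsilon f(y),\qquad \partial_Af(x)=\bigcap_{Y\in\mathcal F(X)}\mathop{\rm Lim\,sup}_{y\xrightarrow{f}x,\ \varepsilon\downarrow0}\partial^Y_\varepsilon f(y).$$

The first upper limit uses weak-star convergent sequences and the second uses nets. The notation $y\xrightarrow{f}x$ means $y\to x$ and $f(y)\to f(x)$.

For a closed set $S$ and $x\in S$, the cone $N_L(S,x)$ is the limiting subdifferential of the indicator function of $S$. With $d_S$ the distance function, we set

$$N_G(S,x)=\mathbf R_+\partial_Ad_S(x),\qquad \partial_Gf(x)=\{x^*:(x^*,-1)\in N_G(\operatorname{epi}f,(x,f(x)))\}.$$

We use the following known facts.

- **(F1)** ([10, 11]) The set $\partial_Af(x)$ is weak-star closed and contains $\partial_Lf(x)$. If $f$ is $K$-Lipschitz near $x$, this set is nonempty, lies in $KB_{X^*}$, and equals $\partial_Gf(x)$.
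- **(F2)** ([22], [18, Chapter 1]) One has $N_L(S,x)=\mathbf R_+\partial_Ld_S(x)$. For lower semicontinuous $f$, one has $\partial_Lf(x)=\{x^*:(x^*,-1)\in N_L(\operatorname{epi}f,(x,f(x)))\}$.
- **(F3)** ([19]) If $X$ is Asplund and $f$ is Lipschitz near $x$, then $\partial_Af(x)=\mathrm{cl}^*\partial_Lf(x)$.
- **(F4)** ([8, 20]) The space $X$ is Asplund if and only if every nonempty bounded subset of $X^*$ has nonempty relatively weak-star open subsets of arbitrarily small diameter. In that case $\operatorname{dens}X^*=\operatorname{dens}X$.

Subgradients will be produced by the next lemma.

**Lemma 2.1** *Let $f:X\to\mathbf R$ be continuous, $Y$ a closed subspace, $y\in X$, $a\in X^*$ and $\gamma,r>0$. Suppose that*

$$f(y+h)-f(y)-\langle a,h\rangle\ge-\gamma r\quad\text{for all } h\in Y \text{ with } \|h\|\le r.$$

*Then $a\in\partial^Y_{2\gamma}f(y')$ for some $y'$ with $\|y'-y\|\le r/2$.*

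**Proof.** Apply Ekeland's principle to $f-a$ on the closed ball of $y+Y$ with center $y$ and radius $r$. It gives a point $y'$ with $\|y'-y\|\le r/2$ which minimizes $f-a+2\gamma\|\cdot-y'\|$ on this ball. Since $y'$ is interior to the ball relative to $y+Y$, the conclusion follows. ■

## 3 Relationships between the two subdifferentials when the dual ball is angelic

In [2, 19], the WCG assumption serves to replace nets by sequences. Angelicity is enough for this purpose. The following lemma is a special case of known results on products of Fréchet–Urysohn spaces (see [17]). The linear structure allows a direct proof.

**Lemma 3.1** *Suppose that $B_{X^*}$ is angelic. Let $(P,d)$ be a metric space and $G\subset P\times NB_{X^*}$ for some $N>0$. Then every point in the closure of $G$ is the limit of a sequence in $G$, the second factor carrying the weak-star topology.*

**Proof.** Let $(p,z)$ be in the closure of $G$. Fix $h\in X$ and $u^*\in X^*$ with $\langle u^*,h\rangle=1$, and put

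$$A_n=\Big\{a:\ |\langle a-z,h\rangle|<\tfrac1{2n}\ \text{ and }\ (q,a)\in G\text{ for some } q \text{ with } d(q,p)<\tfrac1n\Big\}.$$

Then $z\in\mathrm{cl}^*A_n$ for each $n$. So $z$ is in the weak-star closure of the bounded set $\bigcup_n(A_n+u^*/n)$. By angelicity, there are $a_k\in A_{n_k}$ with $a_k+u^*/n_k\to z$ weak-star. Since

$$\langle a_k+u^*/n_k-z,h\rangle>1/(2n_k),$$

we have $n_k\to\infty$. Hence $a_k\to z$ weak-star, and the associated points $q_k$ tend to $p$. ■

**Proposition 3.1** *Suppose that $B_{X^*}$ is angelic and $f:X\to\mathbf R$ is continuous. Then the graph of $\partial_Lf$ is a countable union of closed sets. It is closed if $f$ is Lipschitz.*

**Proof.** For each integer $N\geq 1$, let $G_N$ be the set of $(x,x^*)$ such that $(x,0,x^*)$ is in the closure of

$$\{(y,\varepsilon,y^*):\ \varepsilon>0,\ y^*\in\partial^F_\varepsilon f(y)\cap NB_{X^*}\}.$$

The set $G_N$ is closed, and Lemma 3.1 gives $G_N\subset\operatorname{gph}\partial_Lf$. Weak-star convergent sequences are bounded, so $\operatorname{gph}\partial_Lf=\bigcup_NG_N$. If $f$ is $K$-Lipschitz, then $\partial^F_\varepsilon f(y)\subset(K+\varepsilon)B_{X^*}$, and the graph equals $G_N$ for any $N>K$. ■

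**Theorem 3.1** *Let $X$ be Asplund with angelic dual ball. Then (1) holds whenever $f$ is Lipschitz near $x$. Moreover, $N_L=N_G$ for all closed subsets of $X$, and $\partial_Lf=\partial_Gf$ on the domain of every lower semicontinuous function $f$.*

**Proof.** Both subdifferentials are local, so for (1) we may suppose that $f$ is Lipschitz on $X$. The equality then follows from (F3) and Proposition 3.1. Applied to $d_S$, it gives $N_L=N_G$ by (F2).

The space $X\times\mathbf R$ is Asplund, and its dual ball is angelic by Lemma 3.1. So the two normal cones also agree for epigraphs, and (F2) gives the last assertion. ■

*Does this theorem cover any space that is not WCG?* The following example shows that it does.

**Example 3.1** The James tree space $JT$ is separable, contains no copy of $\ell^1$, and has a nonseparable dual. Moreover, $JT^{**}$ is isomorphic to the product of $JT$ and a Hilbert space [15].

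Let $X=JT^*$. Its dual is WCG, so $X$ is Asplund. Its dual ball is angelic, as is the bidual ball of any separable space without $\ell^1$ [5, 21]. Thus Theorem 3.1 applies. However, $X$ is not WCG, because a WCG space with weak-star separable dual is separable.

## 4 Functions with prescribed local behaviour

In this section, we fix a family of Lipschitz functions, called models, and construct a function $f$ such that:

- at every point, $f$ resembles some admissible model on arbitrarily small balls;
- each model in a given list occurs in this way arbitrarily near a given point.

The first property will bound the subdifferentials of $f$ from above, and the second from below.

Let $\mathcal L$ be the space of Lipschitz functions $e:X\to\mathbf R$ with $e(0)=0$, normed by the Lipschitz constant $\|e\|_{\mathcal L}$. It contains $X^*$ isometrically. For $\eta>0$, we say that $f$ is *$\eta$-close to $e$ at $x$* if there exists $r\in\,]0,\eta]$ such that

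$$|(f-e)(x+h)-(f-e)(x)|\le\eta r\quad\text{whenever }\|h\|\le r. \tag{2}$$

For $W\subset X\times\mathcal L$, we write $W(x)=\{e:(x,e)\in W\}$.

**Theorem 4.1** *Let $X$ be infinite dimensional and let $W\subset X\times\mathcal L$ be open for the norm topologies. Suppose that the sets $W(x)$, $x\in X$, are connected and have a common element $\bar e$. Let $D\subset W$ have cardinality at most $\operatorname{dens}X$. Then there is a continuous function $f:X\to\mathbf R$ such that, for every $\eta>0$:*

*(i) for each $x\in X$, the function $f$ is $\eta$-close at $x$ to some $e\in W(x)$;*

*(ii) for each $(x,e)\in D$, the function $f$ is $\eta$-close to $e$ at some point of $B(x,\eta)$.*

*If $\|e\|_{\mathcal L}\le K$ for all $(x,e)\in W$, then $f$ is $K$-Lipschitz.*

**Proof.** Let $\mathcal G$ be the class of functions $g:X\to\mathbf R$ such that, for each $x$, there is $e\in W(x)$ with $g-e$ constant near $x$. We construct functions $f_k\in\mathcal G$ and continuous functions $\beta_k>0$, starting from $f_0=\bar e$ and $\beta_0=1$. Suppose that $f_{k-1}$ and $\beta_{k-1}$ are given.

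*Choice of centers.* List the elements $(x,e)$ of $D$ for which $B(x,1/k)\times\{e\}\subset W$ as $(x_i,e_i)$, where $i$ runs over an ordinal not exceeding $\operatorname{dens}X$. We choose points $y_i$ by transfinite recursion.

The closed span $Z_i$ of $x_i$ and the $y_j$, $j<i$, is generated by fewer than $\operatorname{dens}X$ vectors. It is therefore a proper subspace. Riesz's lemma gives a unit vector $u_i$ with $d(u_i,Z_i)>1/2$. For $y_i=x_i+u_i/(2k)$, we have

$$(y_i,e_i)\in W,\qquad \|y_i-y_j\|>1/(4k)\quad(j\neq i).$$

*Insertion of the models.* Choose $\tau_i\in\,]0,1/(12k)[$ such that $\tau_i\le\beta_{k-1}/2$ on $B(y_i,\tau_i)$. In each of these balls, modify $f_{k-1}$ according to Lemma 4.1 below, applied with $(y_i,e_i,\tau_i)$. The balls are at mutual distance greater than $1/(12k)$, so the resulting function $f_k$ belongs to $\mathcal G$. It satisfies

$$|f_k-f_{k-1}|\le\beta_{k-1}/2,$$

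and $f_k-e_i$ is constant on some ball $B(y_i,r_i)$.

*Choice of the next tolerance.* Let $R(x)$ be the supremum of those $r\in\,]0,1/k]$ for which there is $e$ such that $B(x,r)\times\{e\}\subset W$ and $f_k-e$ is constant on $B(x,r)$. The function $R$ is positive and $1$-Lipschitz. Since the $y_i$ are uniformly separated, the same is true of

$$R_k(x)=\min\Big\{R(x),\ \inf_i\,(r_i+\|x-y_i\|)\Big\}.$$

Put $\beta_k=\min\{\beta_{k-1}/2,\ R_k/(6k)\}$. This completes the induction.

The sequence $(f_k)$ converges uniformly to a continuous function $f$, and

$$|f-f_k|\le\sum_{j\ge k}\beta_j/2\le\beta_k.$$

Fix $x$ and $k$, and let $r=R_k(x)/2$. For $\|h\|\le r$, we have $R_k(x+h)\le3r$, and hence

$$|(f-f_k)(x+h)|\le r/(2k).$$

On this closed ball, $f_k-e$ is constant for some $e\in W(x)$. If $x=y_i$, we may take $e=e_i$. Thus $f$ is $(1/k)$-close to $e$ at $x$. This proves (i). It also proves (ii), because $W$ is open and so each element of $D$ is listed at all sufficiently late stages.

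Finally, under the bound $K$, every member of $\mathcal G$ is locally $K$-Lipschitz, hence $K$-Lipschitz. The same then holds for $f$. ■

It remains to justify the modification used above. It relies on a logarithmic cut-off and requires no smoothness of the norm.

**Lemma 4.1** *Let $g\in\mathcal G$, $(y,e')\in W$ and $\tau>0$. There is $g'\in\mathcal G$ such that $g'=g$ outside $B(y,\tau)$, $|g'-g|\le\tau$ on $X$, and $g'-e'$ is constant near $y$.*

**Proof.** Take $e\in W(y)$ with $g-e$ constant near $y$. The set $W(y)$ is open and connected. So it contains a polygonal path $(e_t)_{0\le t\le1}$ from $e$ to $e'$, which is $\ell$-Lipschitz in $t$ for some $\ell\ge1$. By compactness of the path, there is $\rho\in\,]0,\tau/\ell[$ such that $g-e$ is constant on $B(y,2\rho)$ and

$$B(y,2\rho)\times B(e_t,2\rho)\subset W\quad\text{for all } t\in[0,1]. \tag{3}$$

Set $\lambda=\rho/(3\ell)$ and

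$$\varphi_t(x)=(e_t-e)(x)-(e_t-e)(y),\qquad t(x)=\min\Big\{1,\ \lambda\log^+\frac{\rho}{\|x-y\|}\Big\},$$

with $t(y)=1$. Define $g'(x)=g(x)+\varphi_{t(x)}(x)$. Then $g'=g$ outside $B(y,\rho)$, we have $|g'-g|\le\ell\rho\le\tau$, and $g'-e'$ is constant near $y$.

We must check the condition defining $\mathcal G$ at a point $x_0$ with $0<\|x_0-y\|\le\rho$. Put $t_0=t(x_0)$. Near $x_0$, the function $g'-e_{t_0}$ differs by a constant from

$$\psi(x)=\varphi_{t(x)}(x)-\varphi_{t_0}(x).$$

For $x,x'$ in a small neighbourhood of $x_0$, we have

$$|t(x)-t_0|\le\lambda\quad\text{and}\quad |t(x)-t(x')|\,\|x'-y\|\le2\lambda\|x-x'\|.$$

Consequently,

$$|\psi(x)-\psi(x')|\le\ell\,|t(x)-t_0|\,\|x-x'\|+\ell\,|t(x)-t(x')|\,\|x'-y\|\le\rho\|x-x'\|.$$

By McShane's extension theorem, $\psi$ agrees near $x_0$, up to a constant, with some $\tilde\psi\in\mathcal L$ of norm at most $\rho$. By (3), the function $e_{t_0}+\tilde\psi$ belongs to $W(x_0)$. It differs from $g'$ by a constant near $x_0$, as required. ■

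## 5 Coincidence of the limiting subdifferential and the approximate subdifferential

We first use nearly linear models. They turn the gap between the two closures of a set into a gap between the two subdifferentials at every point.

**Theorem 5.1** *Let $X$ be infinite dimensional, and let $U\subset X^*$ be nonempty, open and connected for the norm topology. There is a continuous function $f:X\to\mathbf R$, Lipschitz if $U$ is bounded, such that for all $x\in X$*

$$\partial_Lf(x)\subset\mathrm{scl}^*U\quad\text{and}\quad \mathrm{cl}^*\partial_Lf(x)=\partial_Af(x)=\mathrm{cl}^*U. \tag{4}$$

*If $X$ is Asplund, $f$ can be chosen so that, in addition, $\partial_Lf(x)=\mathrm{scl}^*U$ for all $x$.*

**Proof.** For $a\in U$, put $d_a=\min\{1,d(a,X^*\setminus U)\}$, and let

$$W=X\times\bigcup_{a\in U}\{e\in\mathcal L:\ \|e-a\|_{\mathcal L}<d_a\}.$$

The second factor is open and connected, and it is bounded when $U$ is bounded. Choose a dense set $X_0\subset X$ and a weak-star dense set $U_0\subset U$, both of cardinality at most $\operatorname{dens}X$. When $X$ is Asplund, take $U_0$ norm dense in $U$, which (F4) allows. Let $f$ be given by Theorem 4.1 with $D=X_0\times U_0$.

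Let us prove the upper estimates. Take a closed subspace $Y$ and $x^*\in\partial^Y_\varepsilon f(x)$. Choose $\eta\in\,]0,\varepsilon]$ such that

$$f(x+h)-f(x)\ge\langle x^*,h\rangle-2\varepsilon\|h\|\quad\text{for all } h\in Y\text{ with }\|h\|\le\eta. \tag{5}$$

Property (i) gives $r\in\,]0,\eta]$, $a\in U$ and $e\in\mathcal L$ with $\|e-a\|_{\mathcal L}<d_a$ such that (2) holds. Combining (2) and (5), we get

$$\langle x^*-a,h\rangle\le(\|e-a\|_{\mathcal L}+3\varepsilon)\,r\quad\text{for all } h\in Y\text{ with }\|h\|\le r.$$

The Hahn–Banach theorem then yields

$$\partial^Y_\varepsilon f(x)\subset U+3\varepsilon B_{X^*}+Y^\perp. \tag{6}$$

With $Y=X$, this gives $\partial_Lf(x)\subset\mathrm{scl}^*U$. For $x^*\in\partial_Af(x)$ and $Y\in\mathcal F(X)$, relation (6) shows that $x^*|_Y$ is in the closure of $\{a|_Y:a\in U\}$. Hence $\partial_Af(x)\subset\mathrm{cl}^*U$.

For the lower estimate, let $x\in X$, $a\in U_0$ and $\eta>0$. By (ii) and the density of $X_0$, the function $f$ is $\eta$-close to $a$ at some point of $B(x,2\eta)$. Lemma 2.1 gives $y'\in B(x,3\eta)$ with $a\in\partial^F_{2\eta}f(y')$. Apply this to the terms of a weak-star convergent sequence in $U_0$, with $\eta\downarrow0$. We obtain

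$$\mathrm{scl}^*U_0\subset\partial_Lf(x).$$

Together with (F1), this proves (4). When $U_0$ is norm dense in $U$, we have $\mathrm{scl}^*U_0=\mathrm{scl}^*U$, which gives the last assertion. ■

*If the two closures differ for some set, do they differ for a connected open set?* The next lemma says that they do.

**Lemma 5.1** *Let $A\subset X^*$ satisfy $0\in\mathrm{cl}^*A\setminus\mathrm{scl}^*A$. Then there is a set $U\subset X^*$, open and connected for the norm topology, such that $0\in\mathrm{cl}^*U\setminus\mathrm{scl}^*U$. If $A$ is bounded, so is $U$.*

**Proof.** Fix $h\in X\setminus\{0\}$. One of the two sets $\{a\in A:\pm\langle a,h\rangle\ge0\}$ has $0$ in its weak-star closure. Replacing $A$ by this set, and $h$ by $-h$ if necessary, we may suppose that $\langle a,h\rangle\ge0$ on $A$. Choose $u^*$ with $\langle u^*,h\rangle=1$. For $C\subset A$, put

$$\Sigma(C)=\bigcup_{a\in C}[a,u^*].$$

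Suppose that a net $s_j=(1-t_j)a_j+t_ju^*$ in $\Sigma(A)$ converges weak-star to $0$. Then $0\le t_j\le\langle s_j,h\rangle\to0$, and so $a_j\to0$ weak-star. It follows that

$$0\notin\mathrm{scl}^*\Sigma(A),\qquad\text{and}\qquad 0\in\mathrm{cl}^*\Sigma(C)\Longrightarrow0\in\mathrm{cl}^*C. \tag{7}$$

Suppose first that $0\in\mathrm{cl}^*\{a_n:n\ge1\}$ for some sequence $(a_n)$ in $A$. Choose $0<\varepsilon_n<\min\{1/n,\ d(0,[a_n,u^*])\}$ and set

$$U=\bigcup_n\big([a_n,u^*]+B(0,\varepsilon_n)\big).$$

This set is open and connected, and $0\in\mathrm{cl}^*U$. Each set $[a_n,u^*]+\varepsilon_nB_{X^*}$ is weak-star compact and misses $0$. So a weak-star null sequence in $U$ would have only finitely many terms in each of them. Its distance to $\Sigma(A)$ would then tend to zero, contrary to (7).

Suppose now that $0\notin\mathrm{cl}^*C$ for every countable $C\subset A$. The sets $U_n=\Sigma(A)+B(0,1/n)$ are open and connected, and $0\in\mathrm{cl}^*U_n$. If each $U_n$ contained a weak-star null sequence, there would be one countable set $C\subset A$ with

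$$0\in\mathrm{cl}^*\big(\Sigma(C)+B(0,1/n)\big)\quad\text{for all } n.$$

This implies $0\in\mathrm{cl}^*\Sigma(C)$, and hence $0\in\mathrm{cl}^*C$ by (7), a contradiction. Thus some $U_n$ has the required properties. ■

We can now characterize the spaces in which the two subdifferentials agree.

**Theorem 5.2** *For a Banach space $X$, the following assertions are equivalent:*

*(a) $X$ is Asplund and $B_{X^*}$ is angelic;*

*(b) $\partial_Lf=\partial_Gf$ on the domain of every lower semicontinuous function $f$ on $X$;*

*(c) $\partial_Lf(x)=\partial_Af(x)$ for every locally Lipschitz function $f$ on $X$ and every $x\in X$;*

*(d) for every Lipschitz function $f$ on $X$, there is at least one point $x$ with $\partial_Lf(x)=\partial_Af(x)$;*

*(e) for every Lipschitz function $f$ on $X$, there is at least one point $x$ where $\partial_Lf(x)$ is nonempty and weak-star closed.*

**Proof.** The implication $(a)\Rightarrow(b)$ is contained in Theorem 3.1. The implications $(b)\Rightarrow(c)\Rightarrow(d)\Rightarrow(e)$ follow from (F1). It remains to show that (e) fails whenever (a) fails.

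If $X$ is not Asplund, there is a Lipschitz function with everywhere empty limiting subdifferential. This is known [9, 14], and it is also the case $\Gamma=\emptyset$ of Proposition 6.1 below.

If $B_{X^*}$ is not angelic, then $X$ is infinite dimensional. After a translation, we have a bounded set $A$ with $0\in\mathrm{cl}^*A\setminus\mathrm{scl}^*A$. Lemma 5.1 and Theorem 5.1 give a Lipschitz function $f$ such that

$$0\in\mathrm{cl}^*\partial_Lf(x)\setminus\partial_Lf(x)\quad\text{for all } x\in X. \tag{8}$$

In both cases (e) fails. ■

Proposition 3.1 and relation (8) do not use the Asplund property. They settle the closedness question in all Banach spaces.

**Corollary 5.1** *The limiting subdifferential of every Lipschitz function on $X$ has a closed graph if and only if $B_{X^*}$ is angelic. Otherwise, there is a Lipschitz function $f$ such that none of the sets $\partial_Lf(x)$ is weak-star closed.*

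*Can the Lipschitz assumption be dropped from (c)?* It is known that a limiting normal cone in Hilbert space need not be closed [3]. The next corollary shows that noncoincidence at every point occurs in every infinite dimensional space.

**Corollary 5.2** *Relation (1) holds for all continuous functions on $X$ if and only if $X$ is finite dimensional. If $X$ is infinite dimensional, there is a continuous function $f$ with $0\in\partial_Af(x)\setminus\partial_Lf(x)$ for all $x\in X$.*

**Proof.** In finite dimension, take $Y=X$ in the definition of $\partial_Af$ and use (F1).

In infinite dimension, the Josefson–Nissenzweig theorem gives a weak-star null sequence $(u_n^*)$ of unit vectors. Following von Neumann's classical example, let

$$A=\{u_m^*+mu_n^*:\ n>m\ge2\}.$$

Then $0\in\mathrm{cl}^*A$. Along a weak-star convergent sequence in $A$, the index $m$ is bounded. So its limit either belongs to $A$ or is some $u_m^*$, and in both cases it is nonzero. Lemma 5.1 and Theorem 5.1 now apply. ■

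**Example 5.1** Let $T$ be a scattered compact space. Then $C(T)$ is Asplund [20], and $T$ embeds in its dual ball. If some point of $T$ is in the closure of a set without being a sequential limit from it, then $C(T)$ carries a Lipschitz function satisfying (8). This applies to $T=[0,\omega_1]$.

It also applies to the one-point compactification $T$ of the Mrówka space of an infinite maximal almost disjoint family $\mathcal A$ of subsets of $\mathbf N$. In this case $C(T)$ has a subspace $c_0$ with quotient isomorphic to $c_0(\mathcal A)$, and both are WCG Asplund spaces. So property (c) can hold for a subspace and for the corresponding quotient, and still fail for the whole space.

## 6 Application to limiting subdifferentials outside Asplund spaces

*Which multivalued mappings are limiting subdifferentials when $X$ is not Asplund?* For integral functionals on $L^1$, Chieu's formula [6, 12] gives only monotone mappings with convex values. For general functions the answer is very different.

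We use models of the form $a-\theta\nu$, where $a$ is linear and $\nu$ is a rough convex function. Such a model has Fréchet $\varepsilon$-subgradients only when $\theta$ is at most of order $\varepsilon$. We can therefore change $a$ freely while $\theta$ is large, and let $\theta$ be small only near the subgradients that we want to keep. Below, $KB_{X^*}$ means $X^*$ when $K=+\infty$.

**Proposition 6.1** *Let $X$ be any non-Asplund space, $K\in\,]0,+\infty]$ and $\delta>0$. Let $\Gamma\subset X\times KB_{X^*}\times\mathbf R_+$ have cardinality at most $\operatorname{dens}X$. Then there is a continuous function $f:X\to\mathbf R$ such that:*

*(a) $(x,x^*)\in\operatorname{gph}\partial_Lf$ if and only if there is a sequence $(x_k,a_k,t_k)$ in $\Gamma$ with $x_k\to x$, $a_k\to x^*$ weak-star and $t_k\to0$;*

*(b) $KB_{X^*}\subset\partial_Af(x)$ for all $x\in X$;*

*(c) $f$ is $(K+3\delta)$-Lipschitz if $K$ is finite.*

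**Proof.** *Rough convex functions.* By (F4), after a translation and a scaling, there are a set $C$ with $0\in C\subset B_{X^*}$ and a number $\kappa\in\,]0,1/4]$ such that every nonempty relatively weak-star open subset of $C$ has diameter greater than $8\kappa$.

Let $\mathcal V$ be a family of at most $\operatorname{dens}X$ weak-star open neighbourhoods of $0$ whose traces on $B_{X^*}$ form a base at $0$. For $V\in\mathcal V$, put

$$\nu_V(x)=\sup\{\langle c,x\rangle:\ c\in C\cap V\}.$$

Fix $x\in X$ and $r,\gamma>0$. The set $\{c\in C\cap V:\langle c,x\rangle>\nu_V(x)-\gamma\}$ is nonempty and relatively weak-star open in $C$. So it contains $c_1,c_2$ with $\langle c_1-c_2,h\rangle>8\kappa r$ for some $h$ of norm $r$. Then

$$\nu_V(x+h)+\nu_V(x-h)-2\nu_V(x)>8\kappa r-2\gamma.$$

Let $\mathcal N$ be the union of the segments $[\nu_V,\nu_{V'}]$ with $V,V'\in\mathcal V$. It is a connected subset of $\mathcal L$, made of convex $1$-Lipschitz functions. Second differences of convex functions are nonnegative, and at each point of a segment one of the two coefficients is at least $1/2$. Therefore

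$$\sup_{\|h\|\le r}\big[\nu(x+h)+\nu(x-h)-2\nu(x)\big]\ge4\kappa r\quad\text{for all }\nu\in\mathcal N,\ x\in X,\ r>0. \tag{9}$$

Fix $\nu_0\in\mathcal N$.

*The models.* For $x\in X$ and $a\in X^*$, define

$$\omega(x,a)=\min\Big\{\delta,\ \inf_{(x',a',t)\in\Gamma}\big(\|x-x'\|+\|a-a'\|+t\big)\Big\},$$

with $\inf\emptyset=+\infty$. This function is $1$-Lipschitz in each variable. Let $W$ be the set of $(x,e)\in X\times\mathcal L$ for which there exist $a\in KB_{X^*}$, $\nu\in\mathcal N$ and $\theta$ with

$$\omega(x,a)<\theta<2\delta,\qquad \|e-(a-\theta\nu)\|_{\mathcal L}<\kappa\theta. \tag{10}$$

The set $W$ is open, being a union of open sets. For fixed $x$, the set of pairs $(a,\theta)$ satisfying the first condition in (10) is connected. Indeed, each pair is joined within it by a segment to the convex set $KB_{X^*}\times\{3\delta/2\}$. So $W(x)$ is a union of balls whose centers form a connected set, and hence it is connected. It contains $-\frac32\delta\nu_0$, and its elements have norm at most $K+3\delta$.

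Choose $X_0$ dense in $X$ and $A_0$ weak-star dense in $KB_{X^*}$, both of cardinality at most $\operatorname{dens}X$. Let $D\subset W$ consist of:

- the pairs $(x,a-\theta\nu_0)$ with $(x,a,t)\in\Gamma$ and $\theta$ rational, $t<\theta<2\delta$;
- the pairs $(x,a-\frac32\delta\nu_V)$ with $x\in X_0$, $a\in A_0$ and $V\in\mathcal V$.

A non-Asplund space is infinite dimensional, so Theorem 4.1 gives a continuous function $f$. It satisfies (c).

*Proof of (a).* Let $x^*\in\partial^F_\varepsilon f(x)$. Choose $\eta\in\,]0,\varepsilon]$ such that (5) holds with $Y=X$. By property (i), relation (2) holds for some $r\in\,]0,\eta]$ and some $e$ as in (10). Combining (2), (5) and (10), we obtain

$$\langle x^*-a,h\rangle+\theta\big(\nu(x+h)-\nu(x)\big)\le(3\varepsilon+\kappa\theta)\,r\quad\text{whenever }\|h\|\le r. \tag{11}$$

Add these inequalities for $h$ and $-h$, and use (9). This gives $4\kappa\theta\le6\varepsilon+2\kappa\theta$, that is, $\kappa\theta\le3\varepsilon$. Since $\nu$ is $1$-Lipschitz, relation (11) now gives $\|x^*-a\|\le\theta+6\varepsilon$. Hence

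$$\omega(x,x^*)\le\omega(x,a)+\|x^*-a\|\le2\theta+6\varepsilon\le6(1+1/\kappa)\,\varepsilon.$$

Thus $\omega(y_k,y_k^*)\to0$ whenever $y_k^*\in\partial^F_{\varepsilon_k}f(y_k)$ and $\varepsilon_k\to0$. For large $k$, there are then $(x_k,a_k,t_k)\in\Gamma$ with

$$\|y_k-x_k\|+\|y_k^*-a_k\|+t_k\to0.$$

This proves the "only if" part of (a).

Conversely, let $(x_k,a_k,t_k)$ be a sequence as in (a). Choose rationals $\theta_k>t_k$ with $\theta_k\to0$. For large $k$, the pair $(x_k,a_k-\theta_k\nu_0)$ belongs to $D$. By (ii), the function $f$ is $\theta_k$-close to $a_k-\theta_k\nu_0$ at some point of $B(x_k,\theta_k)$. Lemma 2.1, with $Y=X$ and $\gamma=2\theta_k$, gives

$$a_k\in\partial^F_{4\theta_k}f(y_k)\quad\text{for some } y_k\in B(x_k,2\theta_k).$$

Hence $x^*\in\partial_Lf(x)$.

*Proof of (b).* Let $x\in X$, $a\in A_0$, $Y\in\mathcal F(X)$ and $\eta>0$. Choose $V\in\mathcal V$ such that $\|c|_Y\|\le\eta$ for all $c\in V\cap B_{X^*}$. Then

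$$|\nu_V(y+h)-\nu_V(y)|\le\eta\|h\|\quad\text{for all } y\in X,\ h\in Y.$$

By (ii), the function $f$ is $\eta$-close to $a-\frac32\delta\nu_V$ at some point of $B(x,2\eta)$. Lemma 2.1, with $\gamma=(1+2\delta)\eta$, gives $a\in\partial^Y_{2\gamma}f(y')$ for some $y'\in B(x,3\eta)$. As $\eta$ and $Y$ are arbitrary, $a\in\partial_Af(x)$. The latter set is weak-star closed, and (b) follows. ■

When the dual ball is angelic, this gives the converse of Proposition 3.1. Multivalued mappings are allowed to have empty values.

**Theorem 6.1** *Let $X$ be a non-Asplund space with angelic dual ball, for instance a separable space with nonseparable dual. Let $M:X\rightrightarrows X^*$.*

*(a) There is a Lipschitz function $f$ with $\partial_Lf=M$ if and only if $M$ has bounded range and closed graph. In that case, if the range lies in $KB_{X^*}$ and $K'>K>0$, one can choose $f$ to be $K'$-Lipschitz with*

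$$KB_{X^*}\subset\partial_Af(x)\subset K'B_{X^*}\quad\text{for all } x\in X.$$

*(b) There is a continuous function $f$ with $\partial_Lf=M$ if and only if the graph of $M$ is a countable union of closed sets. In that case, one can choose $f$ with $\partial_Af(x)=X^*$ for all $x\in X$.*

**Proof.** The conditions are necessary by Proposition 3.1 and (F1).

Let us prove sufficiency in (a). Take a dense subset $E$ of $\operatorname{gph}M$ of cardinality at most $\operatorname{dens}X$. By Lemma 3.1 and the closedness of the graph, the limits of sequences in $E$ are exactly the points of $\operatorname{gph}M$. It remains to apply Proposition 6.1 with $\Gamma=E\times\{0\}$ and $\delta=(K'-K)/3$.

For (b), write $\operatorname{gph}M=\bigcup_jF_j$ with each $F_j$ closed, and put

$$G_N=(F_1\cup\dots\cup F_N)\cap(X\times NB_{X^*}).$$

These closed sets cover the graph. Let $E_N$ be dense in $G_N$ and of cardinality at most $\operatorname{dens}X$. Let $(u_n^*)$ be a weak-star null sequence of unit vectors, given by the Josefson–Nissenzweig theorem. Apply Proposition 6.1 with $K=+\infty$, $\delta=1$ and

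$$\Gamma=\{(x,\ a+2Nu_n^*,\ 1/n):\ N,n\ge1,\ (x,a)\in E_N\}.$$

If $(x,x^*)\in G_N$, Lemma 3.1 gives a sequence $(x_n,a_n)$ in $E_N$ converging to it. Then $a_n+2Nu_n^*\to x^*$ weak-star, so $x^*\in\partial_Lf(x)$.

Conversely, let $x^*\in\partial_Lf(x)$. There are $(x_k,a_k)\in E_{N_k}$ and $n_k\to\infty$ such that $x_k\to x$ and $a_k+2N_ku_{n_k}^*\to x^*$ weak-star. The latter sequence is bounded, and its $k$-th term has norm at least $N_k$. So $N_k$ takes a constant value $N$ along a subsequence. Along this subsequence, $a_k\to x^*$ weak-star. Hence $(x,x^*)\in G_N\subset\operatorname{gph}M$. ■

For continuous single-valued mappings, no assumption on the dual ball is needed.

**Corollary 6.1** *Let $X$ be any non-Asplund space and let $S\subset X$ be closed. Let $\Phi:S\to X^*$ be bounded and norm-to-weak-star continuous. Then there is a Lipschitz function $f$ with $\partial_Lf(x)=\{\Phi(x)\}$ for $x\in S$ and $\partial_Lf(x)=\emptyset$ for $x\notin S$.*

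**Proof.** Apply Proposition 6.1 to $\Gamma=\{(x,\Phi(x),0):x\in S_0\}$, where $S_0$ is a dense subset of $S$ of cardinality at most $\operatorname{dens}X$. ■

**Example 6.1** On $L^1[0,1]$, there are Lipschitz functions $f$ and $g$ such that, at every point $x$,

$$\partial_Lf(x)=\{0,\mathbf 1_{[0,1]}\},\qquad \partial_Lg(x)=\Big\{\sin\Big(\int_0^{1/2}x(t)\,dt\Big)\,\mathbf 1_{[1/2,1]}\Big\}.$$

The second mapping is single-valued and smooth. Yet it is not the derivative of any function, because its own derivative at $0$ is not symmetric.
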